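# How Much Can a Score-Optimal Diffusion Schedule Gain?

Claude

*Autonomous unpublished manuscript*

## Abstract

The score-optimal schedule of a diffusion model adapts its noise levels to the data by minimising a cost built from changes in the score. We determine the largest factor by which this adaptation can reduce the cost. Consider a diffusion path in $\mathbb R^d$ that spans a range $R$ of log noise variance and ends near its Gaussian reference. The worst-case gain over the log-linear schedule has order $R$ in every dimension. The worst-case gain over the Fisher–Rao schedule has order $\min\{R,d^{1/3}\}$, as does the gain over the best schedule whose step sizes vary slowly. The upper bound follows from a new Harnack-type inequality for the heat flow, valid for every data distribution. It shows that, apart from endpoint terms, the Stein and Fisher–Rao lengths of a diffusion path agree within a factor of order $d^{1/6}$. A high-dimensional Cantor distribution built from a random code attains this factor.

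## 1 Introduction

Denoising diffusion models (Ho et al., 2020; Song et al., 2021) generate samples by undoing the addition of Gaussian noise. Let $X$ have an arbitrary law $\mu$ on $\mathbb R^d$, and let $Z$ be an independent standard Gaussian vector. Write $\gamma_t$ for the centred Gaussian density with variance $t$ per coordinate. After rescaling, the model follows the *diffusion path*

$$
Y_t=X+\sqrt t\,Z,\qquad p_t=\mu*\gamma_t,\qquad 0<a\le t\le b .
$$

A *discretisation schedule* lists the variances visited between $b$ and $a$. We call $R=\log(b/a)$ the *range* of the path.

Williams, Campbell, Doucet and Syed (2024) charge each step a weighted Stein divergence between its endpoints. They identify the schedule minimising the total charge in the limit of many steps, and call it *score-optimal*. On CIFAR-10 they report a cost of $9.54\times10^3$. The hand-tuned schedule of Karras et al. (2022) costs $9.86\times10^3$, and the log-linear schedule costs $10.5\times10^3$. We ask how large such margins can be for other data.

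We compare the score-optimal schedule with three competitors. For paths that end near their Gaussian reference, Theorem 3.2 gives the following largest cost ratios, up to universal constants.

| Competing schedule | Worst-case gain |
|---|---|
| Log-linear | $R$ |
| Constant Fisher–Rao speed | $\min\{R,d^{1/3}\}$ |
| Best slowly varying schedule for the given data | $\min\{R,d^{1/3}\}$ |

The last two competitors have comparable costs on each individual path. Any substantial gain over them must therefore come from concentrating steps in narrow windows of noise levels. Our main analytic result limits this gain: a high peak in the cost forces a substantial cost at the noise levels below it.

Throughout, $c,C$ denote positive universal constants, and $x\asymp y$ means $cy\le x\le Cy$. We assume no moments or smoothness of $\mu$. Proofs are in the appendices.

## 2 The Two Lengths of the Diffusion Path

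### 2.1 Stein and Fisher–Rao Speeds

Write $\mathbb E_t$ for expectation under $p_t$, and set

$$
u_t=\partial_t\log p_t,\qquad I(t)=\mathbb E_t[u_t^2],\qquad D(t)=\mathbb E_t|\nabla u_t|^2 .
$$

The corrector-optimised cost of Williams et al., with their velocity scaling, is

$$
\mathcal L_c(t,t')=t'\,\mathbb E_t|\nabla\log p_{t'}-\nabla\log p_t|^2 .
$$

Its local cost, the coefficient of $(t'-t)^2$, is $\delta(t)=tD(t)$. The quantity $I(t)$ is the Fisher information that $Y_t$ carries about $t$.

**Definition 2.1.** The *Stein speed* and *Fisher–Rao speed*, per unit of $\log t$, are

$$
\lambda(t)=t^{3/2}\sqrt{D(t)},\qquad f(t)=t\sqrt{I(t)} .
$$

The corresponding lengths are

$$
\Lambda=\int_a^b\lambda(t)\frac{dt}t,\qquad \Lambda_F=\int_a^bf(t)\frac{dt}t .
$$

**Example 2.1 (Gaussian data).** If $\mu=\gamma_v$, then $I(t)=d/(2(t+v)^2)$ and $D(t)=d/(t+v)^3$. A point mass is the case $v=0$, with $\lambda=\sqrt d$ and $f=\sqrt{d/2}$.

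### 2.2 The Local Cost as a Dissipation

The two speeds are linked by an identity from stochastic thermodynamics.

**Proposition 2.1.** For every $\mu$ and every $t>0$,

$$
I'(t)=-D(t),\qquad 0<f(t)\le\sqrt{d/2},\qquad 2f(t)^2\le\sqrt d\,\lambda(t). \tag{1}
$$

The identity is due to Ito and Dechant (2020, Eq. (14b)), and the last inequality follows from their Eq. (10). We include a proof for arbitrary $\mu$.

By (1), the Stein speed depends on how quickly $I$ falls, while the Fisher–Rao speed depends on its height. If $I$ resembles a staircase, the Stein length can be much smaller than the Fisher–Rao length. The relations in (1) do not limit how steep the stairs can be.

### 2.3 A Harnack Inequality for the Local Cost

The next theorem supplies that limit.

**Theorem 2.2.** For every $\mu$ and all $r>0$, $t\ge2r$,

$$
D(t)\le35\sqrt{\frac{d\,I(t)\,D(r)}{r}} . \tag{2}
$$

Like a parabolic Harnack inequality, (2) compares two separated times. Since $r$ is free, we may choose it where the cost is unusually small. This gives a comparison of the lengths.

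**Theorem 2.3.** For every $\mu$ and all $0<a<b$,

$$
\Lambda\le\sqrt2\,\Lambda_F+\tfrac12\sqrt d,
\qquad
\Lambda_F\le Cd^{1/6}\Lambda+2\sqrt d . \tag{3}
$$

A point mass shows that $\sqrt2$ is optimal. Theorem 4.1 shows that the order $d^{1/6}$ is optimal, and hence so is the dependence on $d$ in (2).

## 3 The Gain of Score-Optimal Schedules

### 3.1 Energy and Competing Schedules

We describe a schedule by its *step density*, a positive continuous function $n$ with $\int_a^bn\,dt/t=1$. A schedule of $T$ steps assigns mass $1/T$ to each step. Its *energy* is

$$
E(n)=\int_a^b\frac{\lambda(t)^2}{n(t)}\frac{dt}t .
$$

Williams et al. (2024, Theorem 3.1) obtain this objective as the limit of $T$ times the total cost. Its minimum is $\Lambda^2$, attained by the score-optimal density $\lambda/\Lambda$.

**Definition 3.1.** The *gain* over $n$ is $\Gamma(n)=E(n)/\Lambda^2\ge1$.

In the dense limit, $n$ needs $\Gamma(n)$ times as many steps as the score-optimal schedule to reach the same cost. The log-linear schedule (Lu et al., 2022) has density $n_{\log}=1/R$. The Fisher–Rao schedule has density $n_F=f/\Lambda_F$.

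**Definition 3.2.** A step density is *slowly varying* if $n(t)\le2n(t')$ whenever $1/2\le t/t'\le2$.

This class contains the log-linear schedule and the polynomial schedules $n\propto t^{1/(2\rho)}$ of Karras et al. (2022) for $\rho\ge1/2$. It also contains the cosine schedule of Nichol and Dhariwal (2021) without its offset, for which $n\propto\sqrt t/(1+t)$.

**Proposition 3.1.** For every $\mu$,

$$
E(n_F)=2\Lambda_F\big(\Lambda_F+f(a)-f(b)\big),\qquad
E(n_{\log})\le R\Big(\frac d2+\min\{dR,\sqrt d\,\Lambda\}\Big). \tag{4}
$$

Every schedule has energy at least $dR^2$ on a point mass. Thus the log-linear schedule minimises the worst-case energy within a factor $1+1/(2R)$. For the noise standard deviations $[0.002,80]$ of Karras et al., this factor is below $1.024$.

### 3.2 The Worst-Case Gain

A sampler is initialised from a Gaussian, so its path should end near one.

**Definition 3.3.** A path is *complete* if $R\ge1$ and $p_b$ is within total variation distance $1/4$ of a translate of $\gamma_v$, for some $0<v\le2b$.

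**Theorem 3.2.** Fix $d\ge1$ and $0<a<b$ with $R\ge1$. Take suprema over all $\mu$ whose path is complete.

1. $\sup_\mu\Gamma(n_{\log})\asymp R$.
2. $\sup_\mu\Gamma(n_F)\asymp\min\{R,d^{1/3}\}$.
3. On every complete path,
$$
\inf_{n\text{ slowly varying}}\Gamma(n)\ \asymp\ \Gamma(n_F)\ \asymp\ (\Lambda_F/\Lambda)^2 .
$$

Part 3 gives the Fisher–Rao length a meaning in terms of the Stein cost. Its square is, up to constants, the least energy available to slowly varying schedules. Beating this energy by a large factor requires dependence among many coordinates.

**Corollary 3.3.** Suppose that, in some orthonormal basis, $X$ consists of independent blocks of dimension at most $k$. If its path is complete, then $\Gamma(n_F)\le Ck^{1/3}$. In particular, this gain is bounded by a universal constant for all Gaussian and all product distributions.

### 3.3 Related Work

Williams et al. (2024, Appendix A.3) bound their local cost from below by the Fisher information. Their bound assumes a Poincaré inequality, whose constant depends on the data and the noise level. They suggest the connection with information geometry for further study. Ito and Dechant (2020) give the dissipation identity and a minimum rate of decay for $I$. Theorem 2.2 gives a maximum rate in terms of the earlier dissipation.

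Constant Fisher–Rao speed is a classical design rule in thermodynamics (Salamon and Berry, 1983). Das et al. (2023) use the Fisher metric for Gaussian data, and Zhang and Syed (2025) use it for masked diffusion. Wainwright (2026) and Hurault et al. (2026) study data-dependent schedules for other objectives, derived from discretisation error.

Wang and Zhang (2026) and Gao and Jiao (2026) show that the score is analytic in the noise level over relative widths of about $d^{-1/2}$. Gao and Jiao also determine the worst-case pointwise and integrated size of the squared posterior covariance. These results bound regularity in terms of dimension and confidence. A bound on the gain must also use the length of the particular path, as (2) allows.

Random codebooks are known to produce narrow transitions along a diffusion path (Biroli et al., 2024; Xun and Price, 2026; Gao and Jiao, 2026). Our construction repeats such a transition at many scales. It also randomises the codeword variances to make the path short between transitions.

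## 4 An Extremal Cantor Distribution

**Theorem 4.1.** There is a universal $d_0$ with the following property. If $d\ge d_0$, $M$ is an integer with $1\le M\le d^{1/3}$, and $R\ge3M$, then some complete path on $[a,b]$ has

$$
\Lambda\le C\sqrt d,\qquad \Lambda_F\ge c\sqrt{Md}.
$$

Williams et al. test their algorithm on a mollified Cantor distribution on the line. Our example is a high-dimensional analogue,

$$
X=\sum_{j=0}^{M-1}2^{-j}K_j+2^{-M}V . \tag{5}
$$

The vector $V$ is Gaussian with a random variance of spread $\omega=\sqrt{M/d}$. The digits $K_j$ are independent draws from one finite codebook. Below variance $4^{-j}$ the digit $K_j$ can be decoded. Above that variance it merges with the finer digits into a rescaled copy of $V$.

The following heuristic explains the exponent. The random variance hides the noise level to precision $\omega$, so $f$ has order $1/\omega$. Between transitions, the Stein speed has order $1/(\omega^2\sqrt d)$. The same randomness spreads each transition over a window of relative width $\omega$, which contributes length $\omega^{-1/2}$. The two contributions balance at $\omega=d^{-1/3}$. Each scale then has Stein length of order $d^{1/6}$ and Fisher–Rao length of order $d^{1/3}$. Appendix C gives the proof.

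## 5 Discussion

We have found the sharp order of the gain from score-optimal scheduling, jointly in the dimension and the range of noise levels. On a complete path of fixed range, the gain over the log-linear schedule stays bounded as the dimension grows. On long paths, resolving narrow transitions can save a further factor of order $d^{1/3}$ over every slowly varying schedule, and no more.

These statements concern the dense-limit corrector cost with exact scores. They do not compare the sampling errors of particular solvers, and they do not cover the predictor-optimised cost. We have not optimised the constants in Theorem 3.2, so it does not predict the size of the margins observed on image data.

## References

- Biroli, G., Bonnaire, T., De Bortoli, V., and Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Communications* 15.
- Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59.
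- Das, A., et al. (2023). Image generation with shortest path diffusion. arXiv:2306.00501.
- Gao, Y. and Jiao, Y. (2026). Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
- Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory* 52.
- Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Hurault, S., Moreau, T., and Peyré, G. (2026). Geometry-aware discretization error of diffusion models. arXiv:2605.08392.
- Ito, S. and Dechant, A. (2020). Stochastic time evolution, information geometry, and the Cramér–Rao bound. *Phys. Rev. X* 10. Equation numbers refer to arXiv:1810.06832.
- Karras, T., Aittala, M., Aila, T., and Laine, S. (2022). Elucidating the design space of diffusion-based generative models. *NeurIPS*.
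- Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.
- Lions, P.-L. and Toscani, G. (1995). A strengthened central limit theorem for smooth densities. *J. Funct. Anal.* 129.
- Lu, C., et al. (2022). DPM-Solver: a fast ODE solver for diffusion probabilistic model sampling in around 10 steps. *NeurIPS*.
- Nichol, A. and Dhariwal, P. (2021). Improved denoising diffusion probabilistic models. *ICML*.
- Salamon, P. and Berry, R. S. (1983). Thermodynamic length and dissipated availability. *Phys. Rev. Lett.* 51.
- Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control* 1.
- Song, Y., et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Wainwright, M. J. (2026). Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285.
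- Wang, S. and Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Williams, C., Campbell, A., Doucet, A., and Syed, S. (2024). Score-optimal diffusion schedules. *NeurIPS*. arXiv:2412.07877.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zhang, L. and Syed, S. (2025). The cosine schedule is Fisher–Rao-optimal for masked discrete diffusion models. arXiv:2508.04884.

## A Analysis of the Two Lengths

Write $s_t=\nabla\log p_t$, $w_t=\partial_t^2p_t/p_t$ and $g=\sqrt I$. Inside $\mathbb E_t$ we omit the subscript $t$ from $u,s,w$.

### A.1 Proof of Proposition 2.1

*Regularity.* Each ratio $\partial_t^j\partial_y^\alpha p_t/p_t$ equals $t^{-j-|\alpha|/2}\,\mathbb E[H(Z)\mid Y_t=y]$ for a polynomial $H$. By Jensen's inequality it has all moments under $p_t$, locally uniformly in $t$. If $h$ is a polynomial in these ratios, then $hp_t$ is integrable, and every derivative of $hp_t$ has the same form. Fubini's theorem therefore justifies differentiating $\int hp_t$ in $t$. Spatial integrations by parts have no boundary terms, since they involve $W^{1,1}$ vector fields. This remains true with additional factors that are Lipschitz functions of $u_t$, or bounded functions with bounded derivatives.

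*Posterior formulas.* Put $W=(|Z|^2-d)/(2t)$. Differentiating the Gaussian kernel gives

$$
u_t=\mathbb E[W\mid Y_t],\qquad
s_t=-\frac{\mathbb E[Z\mid Y_t]}{\sqrt t},\qquad
w_t=\mathbb E\Big[W^2-\frac{2W}t-\frac d{2t^2}\,\Big|\,Y_t\Big]. \tag{6}
$$

Conditional Jensen then yields

$$
|s_t|^2\le2u_t+\frac dt,\qquad w_t\ge u_t^2-\frac{2u_t}t-\frac d{2t^2}. \tag{7}
$$

The first of these is the Euclidean inequality of Li and Yau (1986). It implies $u_t\ge-d/(2t)$.

*The three claims.* By (6), $I\le\mathbb EW^2=d/(2t^2)$. If $I(t)=0$, then $p_t$ would be a harmonic probability density, which is impossible.

Both $p_t$ and $u_tp_t$ solve the heat equation. Hence

$$
I'=\mathbb E_t[2uw-u^3]=\int u\,\Delta(up)-\tfrac12\int u^2\Delta p=-\mathbb E_t|\nabla u|^2 . \tag{8}
$$

Finally, $\mathbb E_t|s|^2\le d/t$ gives

$$
I=\tfrac12\int u\,\Delta p=-\tfrac12\mathbb E_t[s\cdot\nabla u]\le\tfrac12\sqrt{dD/t},
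$$

which is the last inequality in (1). $\square$

### A.2 Proof of Theorem 2.2

By (8), $D(t)=\mathbb E_t[u(u^2-2w)]$. We bound the terms in parentheses using $D(r)$. Set

$$
m=5d/r,\qquad\tau=t-r\ge r,\qquad \bar u=\min\{u_r,m\},\qquad Q=\mathbb E_r[u^2\bar u^2].
$$

By (7), we have $u_r>-m$ and $u_t>-m$. We also have $|s_r|^2\le3\max\{u_r,m\}$.

*Step 1: a truncated fourth moment.* We adapt an integration by parts familiar from higher-order Fisher information inequalities (Lions and Toscani, 1995). Let $\phi$ be the odd function with $\phi'(x)=\min\{x^2,m^2\}$. Then

$$
\tfrac13x^2\phi'(x)\le x\phi(x)\le x^2\phi'(x).
$$

At time $r$, considering $u\le m$ and $u>m$ separately shows that $\phi'(u)^2|s|^2\le3m\,u^2\bar u^2$. Therefore

$$
\frac Q3\le\mathbb E_r[u\phi(u)]=-\tfrac12\mathbb E_r[\phi'(u)\,s\cdot\nabla u]\le\tfrac12\sqrt{3mQ\,D(r)} .
$$

It follows that

$$
Q\le7mD(r). \tag{9}
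$$

*Step 2: the second time derivative.* Let $\psi$ be bounded with $\mathbb E_t\psi^2\le1$, and put $h=\psi*\gamma_\tau$. Then

$$
\nabla h(y)=\frac{\mathbb E[\psi(y+\sqrt\tau Z)Z]}{\sqrt\tau},\qquad
\tfrac12\Delta h(y)=\frac{\mathbb E[\psi(y+\sqrt\tau Z)(|Z|^2-d)]}{2\tau}.
$$

Apply Cauchy–Schwarz, testing the gradient against a unit vector. Since $p_r*\gamma_\tau=p_t$, we get

$$
\mathbb E_rh^2\le1,\qquad\mathbb E_r|\nabla h|^2\le\frac1\tau,\qquad\mathbb E_r\big(\tfrac12\Delta h\big)^2\le\frac d{2\tau^2}.
$$

The heat equation gives $\mathbb E_t[\psi w]=\frac12\mathbb E_r[u\Delta h]$. Split $u=\bar u+(u-\bar u)$ and integrate the first part by parts twice:

$$
\mathbb E_t[\psi w]
=-\tfrac12\mathbb E_r[\nabla h\cdot\nabla\bar u]
+\tfrac12\mathbb E_r[h\,s\cdot\nabla\bar u]
+\mathbb E_r[h\,u\bar u]
+\tfrac12\mathbb E_r[(u-\bar u)\Delta h].
$$

Here $|\nabla\bar u|\le|\nabla u|$, and $|s|^2\le3m$ wherever $\nabla\bar u\ne0$. Also $\mathbb E_r(u-\bar u)^2\le Q/m^2$. Taking the supremum over $\psi$, and then using (9) and $\tau\ge r$, gives

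$$
\sqrt{\mathbb E_tw^2}
\le\frac12\sqrt{\frac{D(r)}\tau}+\frac{\sqrt{3mD(r)}}2+\sqrt Q+\frac{\sqrt{dQ/2}}{m\tau}
\le10\sqrt{\frac{dD(r)}r}. \tag{10}
$$

*Step 3: the fourth moment at time $t$.* The function $\Phi(x)=\int_0^x\phi$ is convex and nonnegative. It equals $x^4/12$ on $[-m,m]$. Since $\phi$ is odd and convex on $[0,\infty)$, we also have $\Phi(x)\le x\phi(x)/2$.

The identity $u_tp_t=(u_rp_r)*\gamma_\tau$ expresses $u_t$ as a conditional expectation of $u_r$. Jensen's inequality and (9) give

$$
\mathbb E_t[u^4\mathbf 1_{u\le m}]\le12\,\mathbb E_r\Phi(u)\le6Q\le210\,\frac{dD(r)}r. \tag{11}
$$

*Step 4: large values of $u_t$.* Where $u_t>m$, we have $u_t>5d/t$. The second inequality in (7) then gives $w_t\ge(1-\frac25-\frac1{50})u_t^2\ge u_t^2/2$. This region contributes a nonpositive amount to $\mathbb E_t[u(u^2-2w)]$. On its complement, Cauchy–Schwarz with (10) and (11) gives

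$$
D(t)\le\sqrt{I(t)}\,\big(\sqrt{210}+20\big)\sqrt{dD(r)/r}.
$$

Since $\sqrt{210}<15$, this proves (2). $\square$

### A.3 Proof of Theorem 2.3

Since $D=-2gg'$ and $f=tg$, integration by parts gives

$$
\frac12\int_a^b\frac{\lambda^2}f\frac{dt}t=\int_a^bt(-g')\,dt=\Lambda_F+f(a)-f(b). \tag{12}
$$

Integrate the inequality $\lambda\le f/\sqrt2+\lambda^2/(2\sqrt2f)$ and use $f(a)\le\sqrt{d/2}$. This proves the first bound in (3).

For the second, put $t_j=2^ja$ and $O_j=[t_j,2t_j]\cap[a,b]$ for $t_j<b$. Let $\Lambda_j$ be the Stein length of $O_j$, and let $\Delta_j$ be the decrease of $g$ across it.

For $j\ge2$, choose $r\in O_{j-2}$ with $\lambda(r)\le\Lambda_{j-2}/\log2$. For every $t\in O_j$, Theorem 2.2 gives

$$
-g'(t)\le18\sqrt d\,\frac{\lambda(r)}{r^2}\le C\sqrt d\,\frac{\Lambda_{j-2}}{t_j^2}.
$$

Consequently, on $O_j$,

$$
-(g^{3/2})'=\tfrac32\sqrt{-g'}\sqrt{D/2}\le Cd^{1/4}\,t_j^{-3/2}\,\Lambda_{j-2}^{1/2}\,\sqrt{tD(t)} .
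$$

Integrate over $O_j$ and use $(x-y)^{3/2}\le x^{3/2}-y^{3/2}$ for $x\ge y\ge0$. We obtain

$$
t_j\Delta_j\le Cd^{1/6}\Lambda_{j-2}^{1/3}\Lambda_j^{2/3}\le Cd^{1/6}(\Lambda_{j-2}+\Lambda_j).
$$

If $b>4a$, summing gives $\int_{4a}^bt(-g')\,dt\le Cd^{1/6}\Lambda$. Apply (12) on $[4a,b]$ and bound $f$ by $\sqrt{d/2}$ on $[a,4a]$ and at $b$:

$$
\Lambda_F\le(1+\log4)\sqrt{d/2}+Cd^{1/6}\Lambda .
$$

The first term is less than $2\sqrt d$. If $b\le4a$, that term alone bounds $\Lambda_F$. $\square$

## B Analysis of the Gain

### B.1 Proof of Proposition 3.1

The formula for $E(n_F)$ follows from (12). By $I'=-D$,

$$
\frac{E(n_{\log})}R=\int_a^bt^2D\,dt=f(a)^2-f(b)^2+2\int_a^bf^2\frac{dt}t .
$$

Now use $2f^2\le d$ and $2f^2\le\sqrt d\,\lambda$. $\square$

### B.2 Complete Paths

Cauchy–Schwarz gives $\int|\partial_tp_t|\le g(t)$. Thus, for $t<t'$,

$$
\mathrm{TV}(p_t,p_{t'})\le\tfrac12\int_t^{t'}g . \tag{13}
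$$

**Lemma B.1.** Every complete path has $\Lambda\ge c\sqrt d$ and $\Lambda_F\ge c\sqrt d$.

*Proof.* Translate so that $\mathrm{TV}(p_b,\gamma_v)\le1/4$. Put $\theta=11/\sqrt d$ and $\tau=v(e^\theta-1)$. By convexity, $\tau\le2e^{11}b/\sqrt d$. A Gaussian integral gives

$$
\int\sqrt{\gamma_v\gamma_{v+\tau}}=\cosh(\theta/2)^{-d/2}\le(1+d\theta^2/8)^{-1/2}\le\tfrac14 .
$$

Hence $\mathrm{TV}(\gamma_v,\gamma_{v+\tau})\ge3/4$. Convolution contracts total variation, so $\mathrm{TV}(p_{b+\tau},\gamma_{v+\tau})\le1/4$. The triangle inequality now gives $\mathrm{TV}(p_b,p_{b+\tau})\ge1/4$.

Since $g$ decreases, (13) implies $f(b)\ge b/(2\tau)\ge c\sqrt d$. For $t\in[b/2,b]\subset[a,b]$ we then have $f(t)\ge f(b)/2$, and $\lambda(t)\ge c\sqrt d$ by (1). Integrate over this interval. $\square$

### B.3 Proof of Theorem 3.2

*Part 1.* By (4) and Lemma B.1, $E(n_{\log})\le CR\Lambda^2$. For the lower bound take $\mu=\gamma_b$, whose path is complete. Here $\lambda(t)=\sqrt d\,(t/(t+b))^{3/2}$. Thus $\Lambda\le\frac23\sqrt d$ and $E(n_{\log})\ge cRd$.

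*Part 3.* By (4) and Lemma B.1, $E(n_F)\le C\Lambda_F^2$. If $\Lambda_F\ge\sqrt{2d}$, then (4) also gives $E(n_F)\ge\Lambda_F^2$. Otherwise $E(n_F)\ge\Lambda^2\ge cd\ge c\Lambda_F^2$. Hence $E(n_F)\asymp\Lambda_F^2$.

To construct a slowly varying schedule, put $\bar f(t)=t^{-1}\int_0^tf$. Since $f(t)/t$ decreases, $f/2\le\bar f\le\sqrt{d/2}$. Moreover $t\bar f'=f-\bar f$, so

$$
|t\bar f'|\le\bar f,\qquad\int_a^b\bar f\,\frac{dt}t=\Lambda_F+\bar f(a)-\bar f(b)\le C\Lambda_F .
$$

The step density proportional to $\bar f$ is therefore slowly varying and bounded below by $cn_F$. Its energy is at most $C\Lambda_F^2$.

Conversely, let $n$ be slowly varying. Use the notation of Appendix A.3, keeping only the full intervals $O_j=[t_j,2t_j]$. They cover $[a,b']$ for some $b'>b/2$. Put $N_j=\int_{O_j}n\,dt/t$. On $O_j$ we have $n\le2N_j/\log2$, and

$$
\int_{O_j}\lambda^2\frac{dt}t\ge t_j^2\big(g(t_j)^2-g(2t_j)^2\big)\ge(t_j\Delta_j)^2 .
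$$

Since $\sum_jN_j\le1$, Cauchy–Schwarz gives $\sum_jt_j\Delta_j\le C\sqrt{E(n)}$. Applying (12) on $[a,b']$ yields

$$
\Lambda_F\le2\sum_jt_j\Delta_j+(1+\log2)\sqrt{d/2}\le C\sqrt{E(n)} .
$$

The last step uses $\sqrt{E(n)}\ge\Lambda\ge c\sqrt d$.

*Part 2.* By Part 3, it suffices to study $(\Lambda_F/\Lambda)^2$. Theorem 2.3 and Lemma B.1 bound it by $Cd^{1/3}$. Also, by (1) and Lemma B.1,

$$
\Lambda_F^2\le R\int_a^bf^2\frac{dt}t\le\tfrac12R\sqrt d\,\Lambda\le CR\Lambda^2 .
$$

If $d\ge d_0$ and $R\ge3$, the lower bound follows from Theorem 4.1 with $M=\lfloor\min\{R/3,d^{1/3}\}\rfloor$. Otherwise $\min\{R,d^{1/3}\}$ is bounded by a universal constant, and $\Gamma\ge1$ suffices. $\square$

### B.4 Proof of Corollary 3.3

Both $I$ and $D$ are invariant under rotations and additive over independent blocks. Apply (2) to each block and sum using Cauchy–Schwarz. This gives (2) for $X$ with $k$ in place of $d$. The proof in Appendix A.3 then gives $\Lambda_F\le Ck^{1/6}\Lambda+2\sqrt d$. Conclude with Lemma B.1 and Part 3 of Theorem 3.2. $\square$

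## C Construction of the Extremal Distribution

Throughout this appendix, $d$ exceeds a sufficiently large universal constant, and

$$
\omega=\sqrt{M/d}\in[d^{-1/2},d^{-1/3}].
$$

Subscripts on $I$ and $D$ indicate the data vector. Random summands are independent, and $\mathrm{TV}$ between random vectors refers to their laws.

### C.1 A Gaussian with Random Variance

Let $\xi,\xi_0,\xi_1,\dots$ be independent with density $\pi(x)\propto(1-x^2)^5$ on $[-1,1]$. For independent standard Gaussian vectors $Z_0,Z_1$, define

$$
U=\sum_{j\ge0}4^{-j}(3+\omega\xi_j),\qquad V=\sqrt U\,Z_0,\qquad K^*=\sqrt{3+\omega\xi}\,Z_1 .
$$

Then $|U-4|\le4\omega/3\le1$, and $K^*+V/2$ has the same law as $V$.

**Lemma C.1.** For all $t>0$,

$$
I_V(t)\le\frac C{\omega^2},\qquad D_V(t)\le\frac{C(1+t)}{d\omega^4}.
$$

For $t\le3$, we also have $I_V(t)\ge c/\omega^2$.

*Proof.* Represent the noisy vector as $Y=\sqrt S\,Z$, where $S=t+U\in[t+3,t+5]$. Its density is $q=\mathbb E\gamma_S$. Set

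$$
A_1=-\frac{\pi'(\xi_0)}{\omega\,\pi(\xi_0)},\qquad A_2=\frac{\pi''(\xi_0)}{\omega^2\pi(\xi_0)}.
$$

The form of $\pi$ gives $\mathbb EA_1^4+\mathbb EA_2^2\le C\omega^{-4}$. For smooth $H$, integration by parts in $\xi_0$ gives

$$
\mathbb EH'(S)=\mathbb E[H(S)A_1],\qquad\mathbb E[H'(S)A_1]=\mathbb E[H(S)A_2]. \tag{14}
$$

Thus $\partial_tq=\mathbb E[\gamma_SA_1]$ and $u=\mathbb E[A_1\mid Y]$. This proves the upper bound on $I_V$.

For $\hat S=|Y|^2/d$ we have $\mathrm{Cov}(\hat S,u)=\mathbb E[SA_1]=1$. If $t\le3$, then

$$
\mathrm{Var}\,\hat S=\mathrm{Var}\,U+2\mathbb E[S^2]/d\le C\omega^2 .
$$

Cauchy–Schwarz gives the lower bound on $I_V$.

Finally, $y\cdot\nabla\gamma_v=(2-d)\gamma_v-2\partial_v(v\gamma_v)$. Apply this identity and (14) to both $q$ and $\partial_tq$. The terms containing $2-d$ cancel in the derivative of their quotient, leaving

$$
Y\cdot\nabla u(Y)=-2\,\mathbb E[SA_2\mid Y]+2u\,\mathbb E[SA_1\mid Y].
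$$

Since $u$ is radial, $|Y|\,|\nabla u(Y)|\le2(t+5)\,\mathbb E[\,|A_2|+A_1^2\mid Y]$. Conditional Jensen and $\mathbb E|Z|^{-2}=1/(d-2)$ give

$$
D_V(t)\le\frac{4(t+5)^2}{(t+3)(d-2)}\,\mathbb E\big(|A_2|+A_1^2\big)^2\le\frac{C(1+t)}{d\omega^4}.\qquad\square
$$

### C.2 The Codebook

We use two standard random coding bounds. Consider an input law and a channel with density $k(y\mid x)$ and output density $q$. Let $\imath=\log(k(y\mid x)/q(y))$, evaluated under their joint law. Draw $N$ independent codewords from the input law and transmit one uniformly. For every real $\theta$:

- The expected optimal decoding error is at most $\mathbb P(\imath\le\theta)+Ne^{-\theta}$ (Shannon, 1957).
- The expected total variation distance from the output law to $q$ is at most $\mathbb P(\imath>\theta)+\frac12\sqrt{e^\theta/N}$ (Hayashi, 2006; Cuff, 2013).

**Lemma C.2.** There is a universal $A$ such that, with $\eta=Ad^{-1/3}$ and $\varepsilon=e^{-d^{1/3}/10}$, some finitely supported random vector $K$ has the following properties.

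1. $\mathrm{TV}(K+V/2+\sqrt tZ,\ V+\sqrt tZ)\le\varepsilon$ for all $t\ge1+\eta$.
2. $K$ can be recovered from $K+V/2+\sqrt{1-\eta}\,Z$ with error probability at most $\varepsilon$.

*Proof.* Use the input $K^*$ and the channel that adds $V/2+\sqrt tZ$, where $t\in[1/2,2]$. The noise and the output are mixtures of centred Gaussians. Their variances lie within $2d^{-1/3}$ of $t+1$ and $t+4$, respectively.

Suppose $v$ and $|y|^2/d$ both lie within $Cd^{-1/3}$ of a number $\bar v\in[1,6]$. Then

$$
\log\gamma_v(y)=-\tfrac d2\log(2\pi e\bar v)+O(d^{2/3}).
$$

The same estimate holds for any mixture over such $v$. Apply the tail bound $\mathbb P(|\chi_d^2/d-1|>x)\le2e^{-dx^2/8}$, with $x=d^{-1/3}$, to the noise and to the output. Except with probability $4e^{-d^{1/3}/8}$,

$$
\Big|\imath-\frac d2\log\frac{t+4}{t+1}\Big|\le Cd^{2/3}.
$$

Take $N=\lceil(5/2)^{d/2}\rceil$. The function $\frac d2\log\frac{t+4}{t+1}$ has derivative at most $-d/12$ on $[1/2,2]$. Choose $A$ large, and then $d$ large enough that $\eta\le1/4$. Outside the exceptional events,

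$$
\imath>\log N+d^{2/3}\ \text{ at }t=1-\eta,\qquad\imath\le\log N-d^{2/3}\ \text{ at }t=1+\eta .
$$

By the two coding bounds, the expected sum of the decoding error and the total variation distance is at most $8e^{-d^{1/3}/8}+2e^{-d^{2/3}/2}\le\varepsilon$. Fix a codebook attaining this bound and let $K$ be uniform on it. Adding noise extends the first property to all $t\ge1+\eta$. $\square$

### C.3 Stability of the Fisher Information

**Lemma C.3.** Let $W\in L^4$, and let $Y,Y'$ be random vectors on the same probability space with $\mathbb P(Y\ne Y')\le\beta$. Then

$$
\Big|\,\|\mathbb E[W\mid Y]\|_2^2-\|\mathbb E[W\mid Y']\|_2^2\,\Big|\le6\|W\|_4^2\sqrt\beta .
$$

*Proof.* We may assume $\beta>0$ and $W\ne0$. Let $\psi(y)$ be $\mathbb E[W\mid Y=y]$ clipped to $[-\kappa,\kappa]$. Then

$$
\mathbb E[2W\psi(Y)-\psi(Y)^2]\ge\|\mathbb E[W\mid Y]\|_2^2-\|W\|_4^4/\kappa^2 .
$$

Replacing $Y$ by $Y'$ changes the left side by at most $4\kappa\|W\|_4\beta^{3/4}+\kappa^2\beta$. The resulting expectation is at most $\|\mathbb E[W\mid Y']\|_2^2$. Take $\kappa=\|W\|_4\beta^{-1/4}$, and then exchange $Y$ and $Y'$. $\square$

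### C.4 Proof of Theorem 4.1

Both lengths and completeness are invariant under rescaling the data and the noise together. We may therefore take $b=4\sqrt M$. Since $R\ge3M$, we have $a\le4^{-M}$.

Let $K_0,\dots,K_{M-1}$ be independent copies of $K$, and define

$$
X_k=\sum_{j=k}^{M-1}2^{-j}K_j+2^{-M}V,\qquad0\le k\le M .
$$

The data vector in (5) is $X=X_0$. Write $I_k(t)=16^kI_V(4^kt)$ for the Fisher information associated with $2^{-k}V$.

Remove from $[a,b]$ the $M$ *windows*

$$
\big((1-\eta)4^{-k},\,(1+2\eta)4^{-k}\big),\qquad0\le k<M .
$$

The remaining intervals are

$$
J_0=[1+2\eta,\,b],\qquad
J_k=[(1+2\eta)4^{-k},\,(1-\eta)4^{1-k}]\quad(0<k<M),\qquad
J_M=[a,\,(1-\eta)4^{1-M}].
$$

*Step 1: the fine digits merge.* For $t\ge(1+\eta)4^{-k}$,

$$
\mathrm{TV}(X_k+\sqrt tZ,\ 2^{-k}V+\sqrt tZ)\le(M-k)\varepsilon . \tag{15}
$$

This is immediate for $k=M$. For the downward induction, first replace $X_{k+1}+\sqrt tZ$ by $2^{-k-1}V+\sqrt tZ$. Then apply the first part of Lemma C.2, rescaled by $2^{-k}$.

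*Step 2: the coarse digits can be decoded.* Let $t\in J_k$ and $j<k$. Given $X_j+\sqrt tZ$, add fresh noise to raise the noise variance to $(1-\eta)4^{-j}$. This exceeds $(1+\eta)4^{-j-1}$. By (15), the total perturbation of $2^{-j}K_j$ is within $(M-1)\varepsilon$ in total variation of the rescaled perturbation in the second part of Lemma C.2. It is also independent of $K_j$. Hence $K_j$ can be recovered with error at most $M\varepsilon$.

Decoding and subtracting successively, we recover $K_0,\dots,K_{k-1}$ from $Y_t$ and independent randomness with error at most $M^2\varepsilon$.

*Step 3: Fisher information between windows.* We claim that, for $t\in J_k$,

$$
I_X(t)\le I_k(t)+16^k,\qquad\text{and}\qquad I_X(t)\ge I_k(t)-16^k\ \text{ if }t\ge4^{-k}. \tag{16}
$$

First compare $X$ with $X_k$, using $W=(|Z|^2-d)/(2t)$ from (6). It satisfies $\|W\|_4^2\le Cd/t^2$. Conditioning additionally on $K_0,\dots,K_{k-1}$ shows that $I_X\le I_{X_k}$.

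For the reverse comparison, subtract the decoded digits from $Y_t$ to obtain $\hat Y$. This equals $X_k+\sqrt tZ$ except with probability $M^2\varepsilon$. Since $\|\mathbb E[W\mid\hat Y]\|_2^2\le I_X(t)$, Lemma C.3 gives

$$
I_X(t)\ge I_{X_k}(t)-CdM\sqrt\varepsilon/t^2 .
$$

Next compare $X_k$ with $2^{-k}V$. They coincide when $k=M$. For $k<M$, put $\tau=\eta4^{-k}$. By (15), we can couple their noisy versions at variance $t-\tau$ to agree except with probability $M\varepsilon$. Add the same independent $\sqrt\tau Z'$ to both. Apply (6) to this last increment, with $W=(|Z'|^2-d)/(2\tau)$. Lemma C.3 gives

$$
|I_{X_k}(t)-I_k(t)|\le C\,16^k\,d\,\eta^{-2}\sqrt{M\varepsilon}.
$$

Since $\varepsilon$ decays faster than every power of $d$, these bounds prove (16).

*Step 4: the Stein length.* By $I'=-D$ and Cauchy–Schwarz, the Stein length of an interval $[r,t]$ is at most

$$
\sqrt{\tfrac12(t^2-r^2)\big(I_X(r)-I_X(t)\big)} . \tag{17}
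$$

Let the right endpoint of $J_k$ be $\theta_k4^{-k}$. Then $\theta_0=4\sqrt M$, and $1\le\theta_k\le4$ for $k\ge1$. By (16) and Lemma C.1, the decrease of $I_X$ across $J_k$ is at most

$$
16^k\Big(2+\int_0^{\theta_k}D_V\Big)\le C\,16^k\,\theta_k^2\,\frac d{M^2}.
$$

By (17), $J_k$ has length at most $C\theta_k^2\sqrt d/M$. The sum over $0\le k\le M$ is at most $C\sqrt d$.

The left endpoint of the $k$th window lies in $J_{k+1}$. There, (16) and Lemma C.1 give $I_X\le C16^kd/M$. By (17), the window has length at most $C\sqrt{\eta d/M}$. Since $\eta M\le A$, all the windows together contribute at most $C\sqrt{\eta Md}\le C\sqrt d$. Hence $\Lambda\le C\sqrt d$.

*Step 5: the Fisher–Rao length.* For $1\le k\le M$, the interval $[2\cdot4^{-k},3\cdot4^{-k}]$ lies in $J_k$. On it, (16) and Lemma C.1 give $I_X\ge c\,16^k/\omega^2$, because $\omega$ is small. Each such interval contributes at least $c/\omega$ to $\Lambda_F$. Thus

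$$
\Lambda_F\ge cM/\omega=c\sqrt{Md}.
$$

*Step 6: completeness.* By (15), $p_b$ is within $M\varepsilon$ in total variation of $\mathbb E\gamma_{b+U}$. Apply (13) to the path of a point mass and use $|U-4|\le4\omega/3$:

$$
\mathrm{TV}(p_b,\gamma_{b+4})\le M\varepsilon+\frac12\sqrt{\frac d2}\,\frac{4\omega}{3b}=M\varepsilon+\frac1{6\sqrt2}\le\frac14 .
$$

Since $b+4\le2b$, the path is complete. $\square$
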